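# Which Target Points to Label under Covariate-Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning, labeled data from a source $P$ is already at hand, while labels from the target $Q$ have to be bought. We ask what accuracy $m$ target labels can buy, and where they should be placed. Existing theory gives rates for randomly placed labels, and upper-bounds for particular selection rules.

We answer both questions for Hölder regression functions of any order $\alpha>0$, for *every* pair of marginals and all sample sizes. Up to constants, the minimax risk over all sequential labeling strategies is the value of a convex program, and it is attained by a selection rule that never looks at a label. For classification we also prove a local version, at a given regression function and with no margin condition, and match it up to logarithmic factors. For $\alpha>1$ the optimal rule can be far from usual practice: it may label points where $Q$ has almost no mass, and the two sample sizes then multiply in the rate.

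Finally we consider unknown smoothness. Choosing *which* points to label then costs only logarithmic factors, but deciding *whether* labels are worth requesting is impossible. Just above the no-query threshold of Kpotufe and Martinet, every rate-adaptive procedure makes $n_Q^{1-o(1)}$ requests from a pool of size $n_Q$ on some problem where none is needed.

## 1. Introduction

A typical application of transfer starts with $n_P$ labeled source points, a pool of $n_Q$ unlabeled target points, and a small labeling budget. Working under *covariate-shift*, where $P_{Y|X}=Q_{Y|X}$, Kpotufe and Martinet [13] raised two questions about this situation. How many target labels are needed, given the source data? And which target points should be labeled?

They answered the first for randomly placed labels and smoothness $\alpha\le1$, in the worst case over pairs with *transfer-exponent* $\gamma$, that is, with $P_X(B(x,r))\gtrsim r^\gamma Q_X(B(x,r))$. For a near-uniform target of dimension $d$, the two samples act as one sample of size
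$$n_P^{(2\alpha+d)/(2\alpha+d+\gamma)}+n_Q. \tag{1.1}$$
For the second question they refined a procedure of Berlind and Urner [2], which skips target points that have enough source neighbors. How such a rule compares with the best possible one was left open.

There are two obstacles. First, a learner may choose each request after seeing the earlier labels, so a lower-bound cannot hide its hard regions away from a sampling plan known in advance. Second, for $\alpha>1$, the value of a label is not a function of its distance to other points. One label can reveal a slope, and so allow distant source data to be extrapolated.

We handle both through one quantity. For a measure $\lambda$ recording where labels are observed, let $\omega_\lambda(x)$ be the largest smooth change of the regression function at $x$ that these labels fail to detect. We prove that, with $m$ sequentially chosen labels, the minimax risk in $L^p(Q_X)$ is of order
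$$\Phi_p(m)=\min\Big\{\int\omega_{n_PP_X+\nu}^{\,p}\,dQ_X\ :\ 0\le\nu\le n_QQ_X,\ \ \nu\text{ has mass at most }m\Big\}.$$
The minimax excess classification error is of order $\Phi_1(m)$. Nothing is assumed about $P_X$ or $Q_X$, and the constants do not depend on them. The value of the program answers the first question, and its minimizer answers the second.

### Detailed Results and Related Work

Theorems 1 and 2 give the characterization above. Theorems 1(ii) and 3 localize it for classification, where feedback from labels does help: its use is to learn the margin $|\eta-1/2|$, on which the best design depends. Theorems 4 and 5 concern unknown smoothness.

A first line of work refines [13] for randomly placed labels. It includes integrated ball-mass ratios [18], pointwise rates [20], and targets near a manifold [21]. Zhou and Yang [23] and Zamolodtchikov [22] found families of marginals for which the pooled sample converges faster than either sample alone. In these works the learner does not choose its labels.

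A second line studies active learning without source data. Castro, Willett and Nowak [3] showed that sequential sampling does not improve the Hölder regression rate under a uniform target. Worst-case classification rates under margin conditions are in [17, 15, 14]. These lower-bounds place bumps on a regular grid, under a marginal chosen for the purpose.

A third line is closest in aim. Besides [2, 13], Hanneke and Kpotufe [11] optimize the cost of random draws from $P$ or $Q$ for VC classes. Guo et al. [10] select target labels by approximately minimizing a transport upper-bound on the risk. To our knowledge, no selection rule was known to be statistically optimal for a general source and target.

Several ingredients are borrowed. The quantity $\omega_\lambda$ is a modulus of continuity in the sense of Donoho and Liu [5], and its duality with linear estimators is classical [4]. Its Hilbert-space analogue is the regularized Christoffel function [19]. Our equilibrium condition is modeled on the equivalence theorem of Kiefer and Wolfowitz [12]. The use of convex sets of Taylor jets across scales comes from Fefferman's work on Whitney's extension problem [7], though we need none of its theorems. Assouad's method is applied to sequential sampling as in [1], and elimination by successive optimal designs follows [8]. The main new step is Proposition 1, which constructs a single family of perturbations that is hard for all designs at once.

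### Paper Outline

Section 2 has definitions and examples, and Section 3 states the results. The lower-bounds are proved in Section 4 and the upper-bounds in Section 5. The appendix verifies the examples and proves Theorem 5.

## 2. Preliminaries

### 2.1 Basic Distributional Setting

Let $\mathcal X=[0,1]^D$. We write $|\cdot|$ for the sup-norm and $B(x,r)$ for its closed balls. Labels lie in $\{0,1\}$, and source and target share the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$.

Fix $\alpha>0$, and put $s=\lceil\alpha\rceil-1$ and $\theta=\alpha-s\in(0,1]$. For $f:\mathbb R^D\to\mathbb R$ let
$$\|f\|_\alpha=\max_{|k|\le s}\sup_x|\partial^kf(x)|\ \vee\ \max_{|k|=s}\sup_{x\ne y}\frac{|\partial^kf(x)-\partial^kf(y)|}{|x-y|^\theta},$$
where $|k|$ is the order of the multi-index $k$. The class $\mathcal H=\mathcal H(\alpha,L)$ consists of all $\eta$ with $\|\eta-1/2\|_\alpha\le L$ and $0\le\eta\le1$ on $\mathcal X$.

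There are $n_P\ge0$ source pairs $(X_i,Y_i)$ and $n_Q\ge1$ pool pairs, all independent. Each covariate has a known law. Let $\mu$ be the sum of these laws over the source, and $\pi$ their sum over the pool. Two cases are of interest.

* **Random covariates:** $\mu=n_PP_X$ and $\pi=n_QQ_X$, with i.i.d. draws in each sample. This is the model of [13], with marginals known as in its lower-bounds.
* **Given covariates:** every law is a point mass, so that $\mu$ and $\pi$ count the points at hand. Here $P_X$ plays no role.

### 2.2 Learners under a Label Budget

A learner knows $Q_X$ and sees all covariates and all source labels. It then requests pool labels one at a time, using randomization and anything observed so far. It has **budget** $m$ if its expected number of requests is at most $m$ under every $\eta\in\mathcal H$.

It returns an estimate $\hat\eta$ or a classifier $\hat h$. With $h^*=\mathbf 1\{\eta\ge1/2\}$ and $p\ge1$, the losses are
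$$\mathcal R_p(\hat\eta)=\int|\hat\eta-\eta|^p\,dQ_X,\qquad \mathcal E_Q(\hat h)=2\int|\eta-\tfrac12|\,\mathbf 1\{\hat h\ne h^*\}\,dQ_X .$$

### 2.3 The Value of a Design

**Definition 1 (Modulus).** For a finite measure $\lambda$ on $\mathcal X$, let $\|f\|_{\alpha,\lambda}^2=\|f\|_\alpha^2+\int f^2d\lambda$, and let $F_\lambda$ be the unit ball of this norm. Set
$$\omega_\lambda(x)=\max\{f(x):f\in F_\lambda\}.$$

The maximum exists by the Arzelà–Ascoli theorem. Testing with constants and comparing norms gives, for $K\ge1$,
$$(1+\lambda(\mathcal X))^{-1/2}\le\omega_\lambda\le1,\qquad \lambda\le K\lambda'\ \Longrightarrow\ \omega_{\lambda'}\le\sqrt K\,\omega_\lambda . \tag{2.1}$$

The ball $\{\|f\|_\alpha\le1\}$ is equicontinuous. Hence $\Delta=\sup_{\|f\|_\alpha\le1}|\int f^2d(\lambda-\lambda')|$ tends to $0$ when $\lambda'\to\lambda$ weakly. Also
$$F_{\lambda'}\subset\sqrt{1+\Delta}\;F_\lambda, \tag{2.2}$$
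and likewise with $\lambda,\lambda'$ exchanged. So $\omega_\lambda(x)$ is jointly continuous in $(\lambda,x)$.

**Definition 2 (Designs).** Let $\mathcal N_m$ be the set of measures $0\le\nu\le\pi$ with $\nu(\mathcal X)\le m$. It is convex and weakly compact. For $\kappa>0$ define
$$\Phi_p(m)=\min_{\nu\in\mathcal N_m}\int\omega_{\mu+\nu}^{\,p}\,dQ_X,\qquad V_\kappa(m;\eta)=\min_{\nu\in\mathcal N_m}\int\big(\kappa\,\omega_{\mu+\nu}-|\eta-\tfrac12|\big)_+\,dQ_X .$$

The second quantity counts uncertainty only where it exceeds the margin. Both programs are convex. Indeed, $\omega_\lambda(x)^{-2}=\min\{\|f\|_{\alpha,\lambda}^2:f(x)=1\}$ is a minimum of affine functions of $\lambda$, so it is concave, and $\omega_\lambda(x)$ is convex.

For $\alpha\le1$, averaging over a ball gives $\omega_\lambda(x)\le r^\alpha+\lambda(B(x,r))^{-1/2}$ for every $r$. This is how ball masses, and hence $\gamma$, bound the modulus. The next two examples, verified in Appendix A, show what selection adds.

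**Example 1 (Labels pay off earlier).** Let $D=1$, let $Q_X$ be uniform, and let $P_X$ have density $(1+\gamma)x^\gamma$, as in [13, Example 3]. Put $b=p\alpha/(2\alpha+1)$, and suppose $\gamma b>1$ and $n_Q\ge n_P$. Then
$$\Phi_p(m)\asymp n_P^{-\frac{1+b}{1+\gamma}}\,m^{-\frac{\gamma b-1}{1+\gamma}}\qquad\text{for } n_P^{\frac{2\alpha}{2\alpha+1+\gamma}}\le m\le n_P .$$
The risk decreases polynomially over this whole range. Randomly placed labels cannot improve on its initial order until $m$ exceeds $n_P^{(2\alpha+1)/(2\alpha+1+\gamma)}$, the threshold in (1.1).

**Example 2 (The best labels avoid the target's mass).** Let $D=d+1$, $1<\alpha\le2$, $n_P\ge2$, and $H_t=[0,1]^d\times\{t\}$. Let $P_X$ be uniform on $H_0$, and put $\varrho=n_P^{-1/(2\alpha+d)}$. Let $Q_X$ spread mass $1-1/n_P$ uniformly on $H_\varrho$, and the rest uniformly on $\mathcal X$. If $n_Q\ge2n_P^3$, then
$$\Phi_1(m)\asymp\big(n_P\,m^{\alpha-1}\big)^{-1/(2\alpha+d)}\qquad\text{for all }1\le m\le n_P .$$
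The effective sample size is now the geometric mean $n_P^{1/\alpha}m^{1-1/\alpha}$. This rate is attained by labeling at heights of order $m^{-1/(2\alpha+d)}$, inside a set of target mass at most $1/n_P$. In contrast, up to $\varrho^{-2}$ random target labels leave the error at order $\varrho$. Selection without the source cannot beat $m^{-\alpha/(2\alpha+d)}$.

## 3. Results Overview

Unless stated otherwise, constants depend only on $(\alpha,D,L,p)$. We write $n=3+n_P+m$.

### 3.1 Minimax Lower-Bounds

**Theorem 1 (Lower-bounds).** There is $c>0$ such that, for all $\mu,\pi,Q_X$ and $m\ge0$, every learner with budget $m$ satisfies the following.

(i) *Global bounds.*
$$\sup_{\eta\in\mathcal H}\mathbb E\,\mathcal R_p(\hat\eta)\ge c\,\Phi_p(m),\qquad \sup_{\eta\in\mathcal H}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,\Phi_1(m).$$

(ii) *Local bound.* Let $\eta_0\in\mathcal H(\alpha,L/2)$ take values in $[1/4,3/4]$ on $\mathcal X$. Let $\nu^\circ\in\mathcal N_m$ be any design, and put
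$$\mathcal U(\eta_0,\nu^\circ)=\{\eta\in\mathcal H:\ |\eta-\eta_0|\le\omega_{\mu+\nu^\circ}\text{ on }\mathcal X\}.$$
Then
$$\sup_{\eta\in\mathcal U(\eta_0,\nu^\circ)}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,V_c(m;\eta_0).$$

In (ii) the learner may know $\eta_0$ and $\nu^\circ$. Thus it is told $\eta$ in advance, to the accuracy offered by a design of its own choice.

### 3.2 Minimax Upper-Bounds

To *run* a design $\nu$ is to request the label of each pool point $X_j$ independently, with probability $\frac{d\nu}{d\pi}(X_j)$.

**Theorem 2 (Upper-bounds).** Run a minimizer of $\Phi_p(m)$, and let $\hat\eta$ be the linear estimate of Lemma 3 below. This learner has budget $m$, and
$$\sup_{\eta\in\mathcal H}\mathbb E\,\mathcal R_p(\hat\eta)\le C\,\Phi_p(m).$$
For $p=1$, the classifier $\hat h=\mathbf 1\{\hat\eta\ge1/2\}$ satisfies $\sup_{\eta\in\mathcal H}\mathbb E\,\mathcal E_Q(\hat h)\le C\,\Phi_1(m)$.

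The bounds match those of Theorem 1(i). Over $\mathcal H$, feedback from source or target labels therefore improves the minimax risk by at most a constant factor, whatever the marginals.

**Remark 1 (Costs and several sources).** The two proofs use only that $\mathcal N_m$ is a convex, weakly compact set of measures below $\pi$ that contains the learner's expected designs. They therefore cover a budget $\int\mathrm{cost}\,d\nu\le m$ with a continuous cost. Since the covariate laws are arbitrary, they also cover several sources, and pools that mix source and target points.

### 3.3 Adaptive Upper-Bounds

The design attaining $V_\kappa(m;\eta)$ depends on the unknown margin. The following procedure learns it in rounds. Let $0<\delta<1$, and set
$$J=\lceil\log_2n\rceil,\qquad u=C_1\log(n/\delta),\qquad \kappa_0=(L+1+u)\sqrt{3J},$$
where $C_1$ is a sufficiently large constant.

> **Algorithm 1.** Take $J$ disjoint blocks, each with $\lfloor n_P/J\rfloor$ source points and $\lfloor n_Q/J\rfloor$ pool points. Let $A_1=\mathcal X$. For $j=1,\dots,J$, with $t_j=2^{-j}$:
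>
> 1. Choose $\nu_j\in\mathcal N_m$ minimizing $\int_{A_j}(\kappa_0\,\omega_{\mu+\nu}-t_j/2)_+\,dQ_X$.
> 2. Run $\nu_j$ on block $j$, and compute the estimate $\hat\eta_j$ of Lemma 3 from that block.
> 3. Let $A_{j+1}=\{x\in A_j:\ \kappa_0\,\omega_{\mu+\nu_j}(x)\le t_j\text{ and }|\hat\eta_j(x)-1/2|\le t_j\}$.
> 4. Set $\hat h=\mathbf 1\{\hat\eta_j\ge1/2\}$ on $A_j\setminus A_{j+1}$.

**Theorem 3 (Unknown margin).** With random covariates, Algorithm 1 has budget $m$, and for every $\eta\in\mathcal H$,
$$\mathbb E\,\mathcal E_Q(\hat h)\le V_\kappa(m;\eta)+\delta,\qquad\kappa=C\log^{5/2}(n/\delta).$$

To compare with Theorem 1(ii), let $\nu^\circ$ attain $V_{\kappa+1}(m;\eta_0)$. Every $\eta\in\mathcal U(\eta_0,\nu^\circ)$ then has $V_\kappa(m;\eta)\le V_{\kappa+1}(m;\eta_0)$. So the minimax error over this neighborhood lies between
$$c\,V_c(m;\eta_0)\qquad\text{and}\qquad V_{\kappa+1}(m;\eta_0)+\delta,$$
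and one algorithm attains the upper end for all $\eta_0$ simultaneously. The remaining gap is a polylogarithmic factor in front of the modulus.

**Theorem 4 (Unknown smoothness).** Fix $0<\alpha_-<\alpha_+$. There is one learner with budget $m$, whose requests do not depend on labels, such that for every $\alpha\in[\alpha_-,\alpha_+]$,
$$\sup_{\eta\in\mathcal H(\alpha,L)}\mathbb E\,\mathcal R_p(\hat\eta)\le C(\log n)^{3p/2}\,\Phi_p^{(\alpha)}(m).$$
The superscript gives the smoothness used in Definition 1, and $C=C(\alpha_\pm,D,L,p)$. For $p=1$ the same bound holds for the excess error of the plug-in classifier.

### 3.4 Deciding Whether to Request Labels

So far the budget was given. In [13] the learner sets it, and aims to request labels only when they are beneficial. We now show how far that aim can be met.

Fix an integer $d\ge1$ and $\gamma>0$. For $\alpha\le1$, let $\mathcal T(\alpha,\beta)$ be the class (DM) of [13] on $[0,1]^d$, with the following constants. For $x$ in the support of $Q_X$ and $r\le1$,
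$$Q_X(B(x,r))\ge(r/2)^d,\qquad P_X(B(x,r))\ge8^{-d}(r/2)^\gamma\,Q_X(B(x,r)).$$
Moreover $|\eta(x)-\eta(y)|\le|x-y|^\alpha$ for all $x,y$, and $Q_X(0<|\eta-1/2|\le t)\le t^\beta$ for all $t>0$.

Let $n_Q=\lfloor n_P^\zeta\rfloor$. Call a learner **rate-adaptive** if, for each fixed $(\alpha,\beta)$ with $\alpha\beta<d$, its worst-case expected excess error over $\mathcal T(\alpha,\beta)$ is at most
$$n_P^{o(1)}\big(n_P^{(2\alpha+d)/(2\alpha+d+\gamma)}+n_Q\big)^{-\alpha(1+\beta)/(2\alpha+d)} .$$
The procedure of [13, Theorem 4] is rate-adaptive. With high probability it requests no label if $\zeta<d/(d+\gamma)$ and $Q_X$ has a bounded density. Yet for $\alpha=1$, labeling the whole pool does not improve the minimax rate until $\zeta$ passes $(2+d)/(2+d+\gamma)$. This gap cannot be narrowed.

**Theorem 5 (The no-query threshold is sharp).** Let $\frac d{d+\gamma}<\zeta<\frac{2+d}{2+d+\gamma}$. Every rate-adaptive learner, even one that knows the marginals, makes $n_Q^{1-o(1)}$ requests in expectation on some sequence of pairs $(P,Q)$. These pairs belong to all the classes $\mathcal T(\alpha,\beta)$, and $Q_X$ has density at most $2^d$.

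The cause is the one behind the non-existence of adaptive confidence intervals [16]: the source data cannot rule out a rougher regression function.

## 4. Lower Bound Analysis

The modulus gives a hard perturbation for each point and each design. We need one family of perturbations that can be switched independently, and that is hard for every design.

We first show that each point has a near-extremal perturbation with a well-defined scale, and that few scales occur near any location. A fixed-point argument then makes these perturbations hard for all designs on average. Finally, averaging similar perturbations merges them without losing that property.

### 4.1 Witnesses

Let $\mathcal J_xf=(\partial^kf(x))_{|k|\le s}\in\mathbb R^N$ be the jet of $f$ at $x$. Its size at scale $r$ is
$$[f]_{x,r}=\max_{|k|\le s}\,r^{|k|-\alpha}|\partial^kf(x)| .$$
Since $\theta\le\alpha-|k|\le\alpha$,
$$(r/h)^\alpha[f]_{x,r}\le[f]_{x,h}\le(r/h)^\theta[f]_{x,r}\qquad(r\le h). \tag{4.1}$$
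By Taylor's theorem there is $T=T(\alpha,D)\ge1$ with
$$[f]_{z,r}\le T\max\{[f]_{y,r},\|f\|_\alpha\}\qquad(|y-z|\le2r). \tag{4.2}$$
Define the part of the modulus due to functions that are small at scale $r$:
$$\omega_\lambda(x\mid z,r)=\max\{v(x):v\in F_\lambda,\ [v]_{z,r}\le T\}.$$
By (2.2) and equicontinuity, it is continuous in $(\lambda,x)$.

Let $a=64^{-N}$, and let $A=A(\alpha,D)\ge1$ be the constant fixed in the next proof.

**Definition 3.** A **witness** at $(\lambda,x)$ is a triple $(f,z,r)$ with $r\in\{1,\frac12,\frac14,\dots\}$, $z\in r\mathbb Z^D$ and $[f]_{z,r}\le A$, such that
$$|x-z|<r,\qquad\|f\|_{\alpha,\lambda}<1,\qquad f(x)>a\,\omega_\lambda(x),\qquad f(x)>8\,\omega_\lambda(x\mid z,r).$$

These inequalities are strict. Hence a given triple is a witness on an open set of pairs $(\lambda,x)$.

**Lemma 1 (Existence).** There is a witness at every $(\lambda,x)$.

*Proof.* Write $\omega=\omega_\lambda(x)>0$. For $0<h\le1$ let
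$$\varphi(h)=\max\{f(x):f\in F_\lambda,\ [f]_{x,h}\le1\}.$$
By (4.1), $\varphi$ is nondecreasing and continuous. Also $\varphi(1)=\omega$ and $\varphi(h)\le h^\alpha$. So there are $1=h_0>h_1>\dots>h_N$ with $\varphi(h_j)=64^{-j}\omega$. Let $f_j$ attain $\varphi(h_j)$.

These $N+1$ functions have linearly dependent jets, say $\sum_jc_j\mathcal J_xf_j=0$ with some $c_j\ne0$. Put $\vartheta=a/(2N)$, choose $i$ maximizing $\vartheta^i|c_i|$, and normalize $c_i=1$. Then $|c_j|\le\vartheta$ for $j<i$, and $|c_j|\le\vartheta^{-N}$ for $j>i$. Set
$$f=\tfrac12\Big(f_i+\sum_{j<i}c_jf_j\Big).$$
We have $\|f\|_{\alpha,\lambda}\le(1+N\vartheta)/2<1$ and
$$f(x)\ge\tfrac12(64^{-i}-N\vartheta)\,\omega\ge64^{-i}\omega/4>0 .$$

On the other hand, $\mathcal J_xf=-\frac12\sum_{j>i}c_j\mathcal J_xf_j$. As $f(x)\neq0$, this forces $i<N$. With $h=h_{i+1}$, we obtain
$$[f]_{x,h}\le N\vartheta^{-N},\qquad f(x)\ge16\,\varphi(h)>a\omega .$$

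Let $r$ be the largest power of $2$ not exceeding $T^{-2/\theta}h$, and let $z\in r\mathbb Z^D$ be nearest to $x$. Suppose $v\in F_\lambda$ and $[v]_{z,r}\le T$. Then $[v]_{x,r}\le T^2$ by (4.2), and so $[v]_{x,h}\le1$ by (4.1). Hence $\omega_\lambda(x\mid z,r)\le\varphi(h)<f(x)/8$.

The same two inequalities give $[f]_{z,r}\le T(2T^{2/\theta})^\alpha N\vartheta^{-N}$. We take this last number as $A$. ∎

**Lemma 2 (Few scales).** Fix $\lambda$ and $y\in\mathbb R^D$. Consider all triples $(f,z,r)$ with $|y-z|\le2r$ that are a witness at $(\lambda,x)$ for some $x$. At most $C(\alpha,D)$ values of $r$ occur among them.

*Proof.* The set $K=\mathcal J_yF_\lambda$ is a symmetric convex body in $\mathbb R^N$. Take two such triples $(f,z,r)$ and $(f',z',r')$ with $r'\le(TA)^{-1/\theta}r$, the first being a witness at $(\lambda,x)$. By (4.2), $[f']_{y,r'}\le TA$, and so $[f']_{y,r}\le1$ by (4.1). We claim that
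$$\mathcal J_yf-\mathcal J_yf'\notin(a/2)K .$$

Otherwise this difference equals $\mathcal J_yw$ for some $w\in(a/2)F_\lambda$. Then $v=(f-w)/2$ lies in $F_\lambda$ and has jet $\mathcal J_yf'/2$ at $y$. So $[v]_{z,r}\le T$ by (4.2), and
$$f(x)=w(x)+2v(x)\le\tfrac a2\,\omega_\lambda(x)+2\,\omega_\lambda(x\mid z,r)<\tfrac34f(x).$$
This is impossible, since $f(x)>0$.

By comparing volumes, $K$ contains at most $(1+4/a)^N$ points whose differences all lie outside $(a/2)K$. The dyadic scales split into boundedly many progressions with ratio at most $(TA)^{-1/\theta}$. Each progression therefore contributes at most $(1+4/a)^N$ scales. ∎

### 4.2 One Hard Family for All Designs

We use the following case of Ky Fan's inequality [6]. Let $\mathcal N$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $G:\mathcal N\times\mathcal N\to\mathbb R$ be continuous in its first argument and affine in its second, with $G(\nu,\nu)\le0$ for all $\nu$. Then some $\nu^*\in\mathcal N$ satisfies $G(\nu^*,\nu)\le0$ for all $\nu\in\mathcal N$.

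**Proposition 1.** There is $C_0=C_0(\alpha,D)\ge1$ with the following property. Let $\mu'$ be a finite measure on $\mathcal X$, and let $W:\mathcal X\times[0,1]\to[0,\infty)$ be continuous. Then there are a design $\nu^*\in\mathcal N_m$, finitely many functions $u_\tau$ with disjoint supports, Borel sets $E_\tau\subset\mathcal X$ and weights $b_\tau>0$ such that, writing
$$\omega=\omega_{\mu'+\nu^*},\qquad R=\int W(x,\omega(x))\,dQ_X(x),$$
we have:

(a) $|u_\tau|\le\omega$ on $\mathcal X$, $\int u_\tau^2\,d\mu'\le1$, and $\|\sum_\tau\sigma_\tau u_\tau\|_\alpha\le C_0$ for all signs $\sigma_\tau$;

(b) $u_\tau\ge a\omega/2$ on $E_\tau$, and $b_\tau\le\int_{E_\tau}W(x,\omega(x))\,dQ_X(x)$;

(c) $R/C_0\le\sum_\tau b_\tau\le R$, and $\sum_\tau b_\tau\int u_\tau^2\,d\nu\le R$ for **every** $\nu\in\mathcal N_m$.

*Proof.* **Equilibrium.** By Lemma 1 and compactness, $\mathcal N_m\times\mathcal X$ is covered by finitely many open sets $O_k$, on each of which one triple $(f_k,z_k,r_k)$ is a witness at $(\mu'+\nu,x)$. Let $\rho_k(\nu,x)$ be a continuous partition of unity subordinate to this cover. Define
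$$b_k(\nu)=\int\rho_k(\nu,x)\,W(x,\omega_{\mu'+\nu}(x))\,dQ_X(x),\qquad G(\nu,\nu')=\sum_kb_k(\nu)\Big(\int f_k^2\,d\nu'-1\Big).$$
Each $b_k$ is continuous. If $b_k(\nu)>0$ then $f_k\in F_{\mu'+\nu}$, so $G(\nu,\nu)\le0$.

Let $\nu^*$ be given by Ky Fan's inequality. Put $\lambda=\mu'+\nu^*$ and $b_k=b_k(\nu^*)$, and discard all indices with $b_k=0$. Then $f_k\in F_\lambda$, $\sum_kb_k=R$, and
$$\sum_kb_k\int f_k^2\,d\nu\le R\qquad\text{for all }\nu\in\mathcal N_m. \tag{4.3}$$

**Merging.** Put two indices in the same group if they have the same $(z,r)$ and the same integer parts of the $N$ numbers $r^{|l|-\alpha}\partial^lf_k(z)$, $|l|\le s$. Each pair $(z,r)$ has at most $(2A+2)^N$ groups. For a group $\tau$, with center $z$ and scale $r$, define
$$b_\tau=\sum_{k\in\tau}b_k,\qquad\bar f_\tau=\frac1{b_\tau}\sum_{k\in\tau}b_kf_k,\qquad E_\tau=\bigcup_{k\in\tau}\{x:\rho_k(\nu^*,x)>0\}.$$
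By convexity, $\bar f_\tau\in F_\lambda$ and $[\bar f_\tau]_{z,r}\le A$. Also $E_\tau\subset B(z,r)$, and $b_\tau$ satisfies the bound in (b). By Jensen's inequality and (4.3),
$$\sum_\tau b_\tau\int\bar f_\tau^2\,d\nu\le R\qquad\text{for all }\nu\in\mathcal N_m. \tag{4.4}$$

Averaging does not destroy the values of the witnesses. Let $\rho_k(\nu^*,x)>0$ with $k\in\tau$. The function $v=(f_k-\bar f_\tau)/2$ lies in $F_\lambda$ and has $[v]_{z,r}\le1\le T$. Therefore
$$\bar f_\tau(x)\ge f_k(x)-2\,\omega_\lambda(x\mid z,r)>\tfrac34f_k(x)>a\,\omega(x)/2. \tag{4.5}$$

**Disjoint supports.** Attach the cube $B(z,2r)$ to each group. At a given scale, a point lies in such cubes for at most $5^D$ centers. By Lemma 2, it therefore lies in the cubes of at most $M=M(\alpha,D)$ groups.

If a cube meets another that is at least as large, one of its $2^D$ vertices lies in the other. So we may color the groups greedily, from the largest cube to the smallest, with $2^DM+1$ colors, in such a way that cubes of one color are disjoint. Keep only the color of largest total weight. This weight is at least $R/(2^DM+1)$.

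**Cutting off.** Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Let $u_\tau=\chi((\cdot-z)/r)\,\bar f_\tau$.

By (4.2), $|\partial^l\bar f_\tau|\le TA\,r^{\alpha-|l|}$ on $B(z,2r)$ for $|l|\le s$. Together with $\|\bar f_\tau\|_\alpha\le1$, Leibniz's rule gives $\|u_\tau\|_\alpha\le C(\alpha,D)$. Any two points meet at most two of the supports, so every signed sum has norm at most $2C(\alpha,D)$.

The rest of (a) follows from $|u_\tau|\le|\bar f_\tau|$ and $\bar f_\tau\in F_\lambda$. Since $u_\tau=\bar f_\tau$ on $E_\tau$, (4.5) gives (b). Finally, (4.4) gives (c). ∎

### 4.3 Proof of Theorem 1

Let $\varepsilon=\min\{1/8,\ L/(2C_0),\ (160C_0)^{-1/2}\}$. We treat both losses together.

* For the loss $\mathcal R_p$, take $\eta_0\equiv1/2$, $\mu'=\mu$ and $W(x,t)=(\varepsilon at/2)^p$.
* For part (ii), take $\mu'=\mu+\nu^\circ$ and $W(x,t)=(\varepsilon at/2-|\eta_0(x)-1/2|)_+$.

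**Family of distributions.** Apply Proposition 1, and put $\eta_\sigma=\eta_0+\varepsilon\sum_\tau\sigma_\tau u_\tau$. By (a), $\eta_\sigma\in\mathcal H$, it takes values in $[1/8,7/8]$, and $|\eta_\sigma-\eta_0|\le\omega\le\omega_{\mu'}$.

Let $\Pi_\sigma$ be the law under $\eta_\sigma$ of everything the learner observes, including its own randomization. Let $\nu^\sigma(S)$ be the expected number of requested pool points in a set $S$. Then $\nu^\sigma\le\pi$ and $\nu^\sigma(\mathcal X)\le m$, that is, $\nu^\sigma\in\mathcal N_m$.

**Divergences.** Let $\sigma^\tau$ be $\sigma$ with the sign $\sigma_\tau$ reversed. The covariate laws and the rule for choosing requests do not depend on $\sigma$. For Bernoulli laws, $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. The chain rule therefore gives
$$\mathrm{KL}(\Pi_\sigma\|\Pi_{\sigma^\tau})=\int\mathrm{kl}(\eta_\sigma,\eta_{\sigma^\tau})\,d(\mu+\nu^\sigma)\le40\,\varepsilon^2\Big(1+\int u_\tau^2\,d\nu^\sigma\Big).$$
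By Pinsker's inequality, $1-\mathrm{TV}\ge1-\sqrt{\mathrm{KL}/2}\ge3/4-\mathrm{KL}/2$. Since (c) applies to $\nu^\sigma$, we get for every $\sigma$
$$\sum_\tau b_\tau\big(1-\mathrm{TV}(\Pi_\sigma,\Pi_{\sigma^\tau})\big)\ge\frac{3R}{4C_0}-40\,\varepsilon^2R\ge\frac R{2C_0}. \tag{4.6}$$

**Concluding.** At $x\in E_\tau$, the functions $\eta_\sigma$ and $\eta_{\sigma^\tau}$ take the values $\eta_0(x)\pm\varepsilon u_\tau(x)$. By (b), whatever the learner outputs at $x$, its two pointwise losses add up to at least $W(x,\omega(x))$. For classification, note that if $W(x,\omega(x))>0$, then the two Bayes labels differ and both margins are at least $W(x,\omega(x))$.

Hence the expected losses on $E_\tau$ under $\sigma$ and $\sigma^\tau$ add up to at least $b_\tau(1-\mathrm{TV}(\Pi_\sigma,\Pi_{\sigma^\tau}))$. The sets $E_\tau$ are disjoint. Averaging over $\sigma$ and using (4.6), some $\eta_\sigma$ has risk at least $R/(4C_0)$.

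For the loss $\mathcal R_p$, we have $R\ge(\varepsilon a/2)^p\,\Phi_p(m)$.

For (ii), the design $\bar\nu=(\nu^\circ+\nu^*)/2$ lies in $\mathcal N_m$, and $\omega\ge\omega_{\mu+\bar\nu}/\sqrt2$ by (2.1). So $R\ge V_{\varepsilon a/3}(m;\eta_0)$.

The classification bound in (i) is the case $\eta_0\equiv1/2$ of (ii), because $V_\kappa(m;1/2)=\kappa\,\Phi_1(m)$. ∎

## 5. Upper-bound Analysis

### 5.1 Proof of Theorem 2

**Lemma 3 (Pointwise estimate).** Consider finitely many independent observations, each either empty or a pair $(X_i,Y_i)$ with regression function $\eta\in\mathcal H$. Let $\lambda(S)$ be the expected number of observed covariates in $S$. There is a linear estimate $\hat\eta$, whose weights are determined by $\lambda$ and $\alpha$, such that for all $x\in\mathcal X$ and $u>0$,
$$\mathbb P\big(|\hat\eta(x)-\eta(x)|>(L+1+u)\,\omega_\lambda(x)\big)\le2e^{-u}.$$

*Proof.* Write $\omega=\omega_\lambda(x)$. Embed the Hölder space by $f\mapsto(f,f)$ into its $\ell^2$-sum with $L^2(\lambda)$. On the image, the functional $f\mapsto f(x)$ has norm $\omega$. A Hahn–Banach extension yields $w\in L^2(\lambda)$ with
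$$\sup_{\|f\|_\alpha\le1}\Big|f(x)-\int wf\,d\lambda\Big|^2+\int w^2\,d\lambda\le\omega^2 .$$
Take $w$ to minimize the left side. By strong convexity it depends continuously on $x$, which ensures measurability. Let $\tilde w=w\,\mathbf 1\{|w|\le\omega\}$, and set
$$\hat\eta(x)=\tfrac12+\sum_i\tilde w(X_i)\,(Y_i-\tfrac12).$$

Since $\int|w-\tilde w|\,d\lambda\le\omega^{-1}\int w^2d\lambda\le\omega$, the bias is at most $(L+1/2)\,\omega$. The summands are independent and bounded by $\omega/2$, and their variances add up to at most $\omega^2/4$. By Bernstein's inequality, with probability at least $1-2e^{-u}$ the deviation from the mean is at most
$$\omega\big(\sqrt{u/2}+2u/3\big)\le\omega\,(u+1/2). \qquad ∎$$

Running $\nu$ makes $\nu(\mathcal X)\le m$ requests in expectation, and gives observations with $\lambda=\mu+\nu$. Integrating the tail bound gives $\mathbb E|\hat\eta(x)-\eta(x)|^p\le C\omega_{\mu+\nu}(x)^p$, which we integrate against $Q_X$. For classification, use $\mathcal E_Q(\hat h)\le2\mathcal R_1(\hat\eta)$. This proves Theorem 2. ∎

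### 5.2 Proof of Theorem 3

Each round makes at most $m/J$ requests in expectation. Block $j$ is independent of the earlier rounds. Given those rounds, Lemma 3 applies to it with
$$\lambda_j=\lfloor n_P/J\rfloor\,P_X+\frac{\lfloor n_Q/J\rfloor}{n_Q}\,\nu_j .$$
As $\nu_j\le n_QQ_X$, we have $\mu+\nu_j\le J(\lambda_j+P_X+Q_X)$. Hence $\|f\|^2_{\alpha,\mu+\nu_j}\le3J\|f\|^2_{\alpha,\lambda_j}$, and $\omega_{\lambda_j}\le\sqrt{3J}\,\omega_{\mu+\nu_j}$. The random set
$$S=\{x:\ |\hat\eta_j(x)-\eta(x)|>\kappa_0\,\omega_{\mu+\nu_j}(x)\text{ for some }j\}$$
therefore satisfies $\mathbb E\,Q_X(S)\le2Je^{-u}$. By (2.1), $t_J\le1/n<\omega_{\mu+\nu_J}$. So $A_{J+1}$ is empty and $\hat h$ is defined everywhere.

Write $g=|\eta-1/2|$. On $A_j\setminus S$ we have $g\le4t_j$. This is trivial for $j=1$, and otherwise follows from Step 3 of the previous round.

Let $x\notin S$ be classified in round $j$. If $\kappa_0\,\omega_{\mu+\nu_j}(x)\le t_j$, then $|\hat\eta_j(x)-1/2|>t_j$ and $x$ receives its Bayes label. Otherwise the loss at $x$ is at most
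$$8t_j\le16\big(\kappa_0\,\omega_{\mu+\nu_j}(x)-t_j/2\big)_+ .$$
By the choice of $\nu_j$, for any $\nu\in\mathcal N_m$,
$$\int_{A_j}(\kappa_0\,\omega_{\mu+\nu_j}-t_j/2)_+\,dQ_X\le\int(\kappa_0\,\omega_{\mu+\nu}-g/8)_+\,dQ_X+\kappa_0\,Q_X(S).$$
Summing over the rounds and adding the loss on $S$ gives
$$\mathcal E_Q(\hat h)\le\int(16J\kappa_0\,\omega_{\mu+\nu}-g)_+\,dQ_X+17J\kappa_0\,Q_X(S).$$
For $C_1$ large, the last term has expectation at most $\delta/2$. Minimizing over $\nu$ gives the claim, since $16J\kappa_0\le C\log^{5/2}(n/\delta)$.

To make the choice in Step 1 measurable, restrict it to a fixed finite subset of $\mathcal N_m$. By continuity and compactness, a fine enough subset adds at most $\delta/2$ to the bound. ∎

### 5.3 Proof of Theorem 4

Take a grid $\alpha_-=\alpha_1<\dots<\alpha_K$ of $[\alpha_-,\alpha_+]$ with spacing $1/\log n$, so that $K\le C\log n$. Let $\nu_i$ attain $\Phi_p^{(\alpha_i)}(m)$. Run the average $\bar\nu\in\mathcal N_m$ of these designs, and put $\omega_i=\omega^{(\alpha_i)}_{\mu+\bar\nu}$. Since $\mu+\nu_i\le K(\mu+\bar\nu)$, (2.1) gives
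$$\int\omega_i^p\,dQ_X\le K^{p/2}\,\Phi_p^{(\alpha_i)}(m).$$

We combine the estimates by intersecting confidence intervals [9]. At $x$, let $I_i$ be the interval of half-width $C\omega_i(x)\log n$ around the estimate of Lemma 3 for smoothness $\alpha_i$. Output the midpoint of the last nonempty intersection $I_1\cap\dots\cap I_i$, clipped to $[0,1]$.

Let $\alpha_i$ be the largest grid value not exceeding the true $\alpha$. For $j\le i$ we have $\|\cdot\|_{\alpha_j}\le C\|\cdot\|_\alpha$. So, with a large enough constant in the half-width, all of $I_1,\dots,I_i$ contain $\eta(x)$ except with probability $n^{-p/2}\le\omega_i(x)^p$. When they do, the error is at most the length of $I_i$. The risk is thus at most $C(\log n)^{3p/2}\,\Phi_p^{(\alpha_i)}(m)$.

It remains to show that $\omega_\lambda^{(\alpha_i)}\le C\omega_\lambda^{(\alpha)}$ whenever $\lambda(\mathcal X)\le n_P+m$. Let $\|f\|_{\alpha_i,\lambda}\le1$. Let $f_h$ be its convolution with a smooth compactly supported probability kernel of width $h=c\,n^{-1/(\alpha_-\wedge1)}$. Then
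$$|f-f_h|\le1/n,\qquad\int f_h^2\,d\lambda\le4,\qquad\|f_h\|_\alpha\le Ch^{-(\alpha-\alpha_i)}\le C .$$
Hence $f(x)\le C\omega_\lambda^{(\alpha)}(x)+1/n$, and the last term is absorbed by (2.1). ∎

## Final Remarks

Over a Hölder class, the benefit of target labels and their best placement are determined by one convex program, for every source and target. Some limitations remain. The constants depend on the ambient dimension, and we have not tried to make them small. The upper-bounds use $Q_X$, and with random covariates they also use $P_X$. The local classification bounds leave a polylogarithmic gap in $\kappa$. It would be interesting to know which other function classes admit an analogue of Proposition 1.

## Appendix A. The Examples

We use two elementary bounds, valid for $h\le1$.

* **(A.1)** If $\lambda(B(x,h))\lesssim h^{-2\alpha}$, then $\omega_\lambda(x)\gtrsim h^\alpha$. To see this, test with $h^\alpha\chi(2(\cdot-x)/h)$.
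* **(A.2)** Suppose $x$ lies in a cube of side $h$, of any dimension, on which $\lambda$ dominates a constant times $h^{-2\alpha}$ times the uniform law. Then $\omega_\lambda(x)\lesssim h^\alpha$. Indeed, any $f\in F_\lambda$ has root mean square $O(h^\alpha)$ on the cube, and is within $O(h^\alpha)$ of its Taylor polynomial there. All norms on polynomials of degree at most $s$ on the unit cube are equivalent.

The claims about $m$ random labels follow from Theorem 1 with budget $0$, after adding $mQ_X$ to $\mu$.

**Example 1.** Let $w=(m/n_P)^{1/(1+\gamma)}$ and $h=(w/m)^{1/(2\alpha+1)}$. In the stated range, $h\le w\le1$.

Let $\nu$ be uniform on $[0,w]$ with mass $m$. Its density is $n_Pw^\gamma\le n_Q$, so $\nu\in\mathcal N_m$. The density of $\mu+\nu$ is at least $n_P(x\vee w)^\gamma$. By (A.2) and $\gamma b>1$,
$$\Phi_p(m)\lesssim\int_0^1\big(n_P(x\vee w)^\gamma\big)^{-b}dx\lesssim w\,h^{p\alpha}.$$

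Conversely, every design has $(\mu+\nu)([0,2w])\lesssim m$. By Markov's inequality, $(\mu+\nu)(B(x,h))\lesssim mh/w=h^{-2\alpha}$ on at least half of $[0,w]$. So $\Phi_p(m)\gtrsim wh^{p\alpha}$ by (A.1), and this is the stated rate.

At the left end of the range the rate is $r_0^{1+p\alpha}$, where $r_0=n_P^{-1/(2\alpha+1+\gamma)}$. With at most $r_0^{-(2\alpha+1)}$ random labels, (A.1) still gives $\omega\gtrsim r_0^\alpha$ on $[0,r_0]$.

**Example 2.** Let $h=m^{-1/(2\alpha+d)}\in[\varrho,1]$. Let $\nu$ be uniform on $[0,1]^d\times[h/2,h]$ with mass $m$. Its density is $2m/h\le n_Q/n_P$, so $\nu\in\mathcal N_m$.

By (A.2), every $f\in F_{\mu+\nu}$ is $O(\varrho^\alpha)$ on $H_0$ and $O(h^\alpha)$ on $H_h$. By the mean value theorem and the Hölder condition, its vertical derivative is $O(h^{\alpha-1})$ between these planes. So $|f|\lesssim\varrho h^{\alpha-1}$ on $H_\varrho$. The rest of $Q_X$ contributes at most $1/n_P\le\varrho^\alpha$. Thus $\Phi_1(m)\lesssim\varrho h^{\alpha-1}$.

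Conversely, every design has $\nu(B(x,2h))\lesssim mh^d=h^{-2\alpha}$ on at least half of $H_\varrho$. At such $x$, test with $y\mapsto h^{\alpha-1}y_D\,\chi((y-x)/h)$, which vanishes on the source. This gives $\omega_{\mu+\nu}(x)\gtrsim\varrho h^{\alpha-1}$. Without the source, (A.1) gives $\omega_\nu(x)\gtrsim h^\alpha$ at the same points.

Finally, with $m\le\varrho^{-2}$ random labels, the function $y\mapsto y_D\,\chi(y)$ has bounded norm $\|\cdot\|_{\alpha,\mu+mQ_X}$. So $\omega\gtrsim\varrho$ on $H_\varrho$.

## Appendix B. Proof of Theorem 5

The function $\zeta(\alpha)=(2\alpha+d)/(2\alpha+d+\gamma)$ increases continuously from $d/(d+\gamma)$ to $(2+d)/(2+d+\gamma)$ on $[0,1]$. Fix $\alpha\in(0,1)$ with $\zeta(\alpha)<\zeta$. Then choose $\beta<d/\alpha$ so close to $d/\alpha$ that
$$\zeta\,\frac{\alpha(1+\beta)}{2\alpha+d}>\frac{\alpha+d}{2\alpha+d+\gamma}. \tag{B.1}$$

**Marginals.** We use a variant of the grid in [13]. Let $1/r=\lceil(4n_P)^{1/(2\alpha+d+\gamma)}\rceil$, and divide $[0,1]^d$ into cells of side $r$. Let $Q_X$ be uniform on the union of the cubes $B(z,r/4)$, where $z$ runs over the cell centers. Its density is $2^d$ on this union. Let $P_X=r^\gamma Q_X+(1-r^\gamma)U$, where $U$ is uniform on the lowest vertices of the cells.

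Let $x$ lie in the support of $Q_X$, and write $B=B(x,t)$ with $t\le1$. If $t\le2r$, then $Q_X(B)\ge(t/2)^d$ and $P_X(B)\ge(t/2)^\gamma Q_X(B)$. If $t>2r$, then $B$ contains every cell meeting $B(x,t/2)$. So both marginals give it mass at least $(t/2)^d$, while $Q_X(B)\le(4t)^d$. The conditions on the marginals therefore hold.

**Regression functions.** With $\eta_0\equiv1/2$, the pair belongs to every class $\mathcal T(\alpha',\beta')$. For a center $z$, define
$$\eta_z^\pm(x)=\tfrac12\pm\tfrac{r^\alpha}4\min\{1,\ (2-4|x-z|/r)_+\}.$$
These functions are $\alpha$-Hölder with constant $1$, and equal $1/2$ at all vertices. On the support of $Q_X$, their margin is $r^\alpha/4$ on a set of mass $r^d$, and $0$ elsewhere. Since $\alpha\beta<d$, they give pairs in $\mathcal T(\alpha,\beta)$ for large $n_P$.

**Concluding.** Suppose the learner makes at most $r^{-(2\alpha+d)}/4$ requests in expectation under $\eta_0$. Then some cell, with center $z$, receives at most $r^{-2\alpha}/4$ of them in expectation. By the chain rule,
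$$\mathrm{KL}(\Pi_{\eta_0}\|\Pi_{\eta_z^\pm})\le\frac{r^{2\alpha}}3\Big(n_Pr^{d+\gamma}+\frac{r^{-2\alpha}}4\Big)\le\frac16 .$$
By Pinsker's inequality, the laws under $\eta_z^+$ and $\eta_z^-$ are within $2/\sqrt{12}$ in total variation. So under one of them the expected excess error is at least
$$\tfrac14r^{\alpha+d}\big(1-2/\sqrt{12}\big)\gtrsim n_P^{-(\alpha+d)/(2\alpha+d+\gamma)} .$$
By (B.1), this contradicts rate-adaptivity for large $n_P$.

Hence the learner makes at least $r^{-(2\alpha+d)}/4\ge n_P^{\zeta(\alpha)}/4$ requests in expectation under $\eta_0$. As $\zeta(\alpha)$ can be taken arbitrarily close to $\zeta$, a diagonal sequence of such pairs gives $n_Q^{1-o(1)}$ requests. ∎
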